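# A SHORT PROOF OF THE CONTRAST PROPERTY IN THIN ICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of Cruces and Cichocki on thin ICA. For a prewhitened mixture of independent sources in white Gaussian noise, where one source has a strictly largest weighted sum of squared cumulants, the global maxima of their multivariate contrast extract that source, up to sign or phase. The proof bounds the square root of the contrast by a weighted mean of the values it takes at the sources. The same two elementary inequalities exclude mixing local maxima for cumulants of order three or higher. For order two an additional condition is needed, as an example shows.

## 1. INTRODUCTION

Blind signal extraction seeks a few independent components of a linear mixture without estimating the rest. The classical criteria use one cumulant of one output, and their justification is brief: the modulus of the output cumulant is bounded by a convex combination of those of the sources [2, 3]. Cruces and Cichocki [1] enlarged this setting in two directions. Their contrast combines several cumulants, as joint diagonalization methods do [4, 5], and it places a different extraction vector in each argument of the cumulant, so that it is quadratic in each vector.

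Their main result, Theorem 1 of [1], says that the global maximum still extracts the desired source. Its proof singles out one extraction vector, applies the Cauchy–Schwarz inequality to each cumulant, bounds a sum of products by a product of sums, adds the results, and examines when the product bound is tight.

The aim here is to recover the brevity of the classical argument for the full theorem. We collect the cumulants of each source in a vector, and we average the power that the extraction vectors assign to that source. One chain of inequalities then gives both the maximum and all the maximizers, with no need for the equality conditions of any classical inequality. We also apply this description to the local maxima and to the extraction of several sources. No result of [1] is used in the proofs.

## 2. SIGNAL MODEL

We keep the model of [1]. The real or complex observations are

$$\mathbf x(t)=\mathbf A\mathbf s(t)+\mathbf n(t),\tag{1}$$

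where $\mathbf s(t)$ contains $N$ sources and the noise $\mathbf n(t)$ is independent of them. Fix an order $q\ge2$, a finite set $\Omega$ of time tuples $\tau=(t_1,\dots,t_q)$, with $t_1\ne t_2$ if $q=2$, and weights $w_\tau>0$. For complex signals, any fixed choice of the arguments of $\operatorname{Cum}$ may be conjugated. To each source we attach a cumulant vector and its Euclidean norm,

$$\mathbf c_j=\Big(\sqrt{w_\tau}\,\operatorname{Cum}\big(s_j(t_1),\dots,s_j(t_q)\big)\Big)_{\tau\in\Omega},\qquad \lambda_j=\|\mathbf c_j\|.\tag{2}$$

Thus $\lambda_j^2$ is the statistic $\psi_\Omega(s_j)$ of [1]. The assumptions are the following.

**A1** The sources are mutually independent processes with zero mean, unit variance and finite moments of order $q$.

**A2** The noise is Gaussian, of known covariance, and white: its second order cumulants between distinct instants vanish.

**A3** $\mathbf A$ has rank $N$.

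**A4** The set $\Omega$ is chosen so that the $P$ desired sources, suitably numbered, come first in the ordering

$$\lambda_1>\dots>\lambda_P>\lambda_{P+1}\ge\dots\ge\lambda_N.\tag{3}$$

Local stationarity, also assumed in [1], will not be needed.

Prewhitening supplies a matrix $\mathbf W$ for which $\mathbf{WA}$ is unitary of size $N$. An extraction system $\mathbf U$ produces

$$\mathbf y(t)=\mathbf{UWx}(t)=\mathbf G\mathbf s(t)+\mathbf{UWn}(t),\qquad \mathbf G=\mathbf{UWA}.\tag{4}$$

As $\mathbf U$ ranges over all matrices with orthonormal rows, so does $\mathbf G$. We may therefore work with $\mathbf G$.

## 3. EXTRACTION OF A SINGLE SOURCE

Consider $q$ unit rows $\mathbf U^{[1]},\dots,\mathbf U^{[q]}$, called the candidates, with global rows $\mathbf G^{[m]}$ and outputs $\bar y=(y^{[1]},\dots,y^{[q]})$. The contrast of [1] is

$$\psi_\Omega(\bar y)=\sum_{\tau\in\Omega}w_\tau\left|\operatorname{Cum}\big(y^{[1]}(t_1),\dots,y^{[q]}(t_q)\big)\right|^2.\tag{5}$$

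We say that the candidates *extract* $s_j$ when $\mathbf G^{[m]}=\theta_m\mathbf e_j^T$ with $|\theta_m|=1$ for every $m$, where $\mathbf e_j$ is the $j$th coordinate vector. The signal part of each output is then $\theta_ms_j(t)$. This is how the equality $y^{[1]}=\dots=y^{[q]}=s_1$ in [1] must be read, since (5) is blind to the factors $\theta_m$ and the outputs retain the noise term of (4).

**Theorem 1** (Cruces and Cichocki). *Assume A1–A4 with $P=1$, and let $q\ge2$. All unit candidates satisfy $\psi_\Omega(\bar y)\le\psi_\Omega(s_1)$, with equality if and only if they extract $s_1$.*

The proof, in Appendix A, uses the *power share* of each source,

$$p_j=\frac1q\sum_{m=1}^q\big|G_j^{[m]}\big|^2.\tag{6}$$

The shares are nonnegative and add up to one, and $p_j=1$ holds exactly when the candidates extract $s_j$. The theorem is read off from the bound

$$\sqrt{\psi_\Omega(\bar y)}\le\sum_{j=1}^Np_j\lambda_j.\tag{7}$$

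This bound also controls approximate maxima. For $N\ge2$ its right side is at most $p_1\lambda_1+(1-p_1)\lambda_2$, so the mean interference power obeys

$$1-p_1\le\frac{\lambda_1-\sqrt{\psi_\Omega(\bar y)}}{\lambda_1-\lambda_2}.\tag{8}$$

### 3.1. Analysis of the local maxima

Theorem 2 of [1] asserts that every local maximum extracts a source. Its proof moves all the candidates together, keeping them equal. The next result, proved in Appendix B, covers this case and also that of independent candidates.

**Theorem 2.** *Assume A1–A4. Consider a local maximum of (5), either over all unit candidates or over those with $\mathbf U^{[1]}=\dots=\mathbf U^{[q]}$.*

*(a) If $q\ge3$, it extracts one of the sources.*

*(b) If $q=2$ and it does not extract a source, then all the sources with $p_j>0$ have the same vector $\mathbf c_j$, up to factors of modulus one. In that case none of them is a desired source, and the contrast is constant along a curve through the point on which the shares vary.*

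For $q=2$, the assertion of [1] therefore holds for strict local maxima. It holds for all local maxima when no two cumulant vectors agree up to sign or phase. Section 5 shows that it can fail under A1–A4 alone. Theorem 1 needs no such restriction.

## 4. EXTRACTION OF SEVERAL SOURCES

Now let each candidate be a $P\times N$ matrix with orthonormal rows, and let $\bar y_i$ collect the outputs of the $i$th rows. In [1] the passage from one source to several relies on an earlier general result. Appendix C obtains it directly from (7).

**Theorem 3.** *Under A1–A4, for every $q\ge2$,*

$$\sum_{i=1}^P\psi_\Omega(\bar y_i)\le\sum_{j=1}^P\psi_\Omega(s_j).\tag{9}$$

*Equality holds if and only if there is a permutation $\sigma$ of $1,\dots,P$ such that, for each $i$, the $i$th rows extract $s_{\sigma(i)}$.*

## 5. AN EXAMPLE

The exception in Theorem 2(b) does occur. Take real signals, no noise, $\mathbf A=\mathbf I_3$, $q=2$, unit weights and $\Omega=\{(t,t-1),(t,t-2)\}$. From three independent standard white Gaussian sequences $\xi_j$, form

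$$s_1(t)=\frac{\xi_1(t)+\xi_1(t-1)}{\sqrt2},\qquad s_j(t)=\frac{2\xi_j(t)+\xi_j(t-2)}{\sqrt5}\quad(j=2,3).$$

Then $\mathbf c_1=(1/2,0)$ and $\mathbf c_2=\mathbf c_3=(0,2/5)$, so A1–A4 hold with $P=1$. Writing $\pi_j=G_j^{[1]}G_j^{[2]}$ and using $|\pi_j|\le p_j$, we find

$$\psi_\Omega(\bar y)=\frac{\pi_1^2}{4}+\frac{4(\pi_2+\pi_3)^2}{25}\le\frac{p_1^2}{4}+\frac{4(1-p_1)^2}{25}=\frac4{25}-\frac{p_1(32-41p_1)}{100}.$$

The contrast is thus at most $4/25$ wherever $p_1<32/41$. It equals $4/25$ at $\mathbf G^{[1]}=\mathbf G^{[2]}=(0,1,1)/\sqrt2$, which is therefore a local maximum that mixes two sources. At this point the term $\beta(\alpha)$ in equation (25) of [1], taken there to be positive, vanishes.

## 6. DISCUSSION

The inequalities we use are standard, and the argument has close links with earlier work.

- With one cumulant and equal candidates, (7) is the classical bound underlying the criteria of Shalvi and Weinstein [2] and of Delfosse and Loubaton [3]. The idea of comparing with a convex combination comes from that literature. The vectors (2) and the shares (6) carry it over to (5).

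- Compared with [1], there is no distinguished candidate, no estimate for each tuple, and no equality analysis of a product bound. That bound, (19) in [1], is an identity for $q=2$, so the maximizers must then be recovered from their (20). Averaging their (20) over the candidates gives $\psi_\Omega(\bar y)\le\sum_jp_j\lambda_j^2$. The square of (7) improves on this by the variance of the $\lambda_j$ under the shares, and this gain is what separates the desired sources from one another in Theorem 3.

- The closest tensor result we know is due to Derksen [6]. The maximum of $\sqrt{\psi_\Omega}$ is the spectral norm of $\sum_j\mathbf e_j^{\otimes q}\otimes\mathbf c_j$, and his Theorem 1.6 on 2-orthogonal decompositions gives its value $\lambda_1$. A derivation along those lines also uses the triangle inequality, for which we claim no novelty, together with Hölder's inequality to verify 2-orthogonality. Working with the shares avoids that framework and identifies the maximizers in the same step as the value.

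- Convexity in the squared coordinates, as the reason for the absence of mixing maxima, is the theme of Belkin, Rademacher and Voss [7], who treat scalar functions on one sphere. Auddy and Yuan [8] describe the local maxima for orthogonally decomposable tensors on a product of spheres. Appendix B adapts the convexity idea to vectors $\mathbf c_j$ that need not be parallel or orthogonal, and it requires no Taylor expansion.

## 7. CONCLUSIONS

Under A1–A4, the contrast property of thin ICA reduces to the fact that a weighted mean reaches its strictly largest term only when that term has all the weight. The same bound limits the interference near the optimum and yields the extraction of several sources. Mixing local maxima are impossible for $q\ge3$. For $q=2$ they can involve only undesired sources whose cumulant vectors agree up to sign or phase.

## A. PROOF OF THEOREM 1

Cumulants are multilinear, and they add over independent processes. The noise contributes nothing, being Gaussian (for $q\ge3$) and white (for $q=2$). Hence, by (4),

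$$\psi_\Omega(\bar y)=\|\mathbf v\|^2,\qquad \mathbf v=\sum_j\pi_j\mathbf c_j,\qquad \pi_j=\prod_{m=1}^qG_j^{[m]},\tag{10}$$

where a factor of $\pi_j$ is conjugated if the corresponding argument of the cumulant is.

The arithmetic–geometric mean inequality gives $|\pi_j|\le p_j^{q/2}\le p_j$. By the triangle inequality,

$$\sqrt{\psi_\Omega(\bar y)}\;\le\;\sum_j|\pi_j|\lambda_j\;\le\;\sum_jp_j\lambda_j\;\le\;\lambda_1.\tag{11}$$

Since $\lambda_j<\lambda_1$ for $j\ne1$, the last step is strict unless $p_1=1$, that is, unless the candidates extract $s_1$. When they do, $\mathbf v=\pi_1\mathbf c_1$ with $|\pi_1|=1$, and equality holds. ∎

## B. PROOF OF THEOREM 2

Suppose that the local maximum extracts no source. Then $N\ge2$, and A4 gives $\mathbf c_1\ne\mathbf0$.

First, $\mathbf v\ne\mathbf0$ at this point. Otherwise $\mathbf v$ would vanish at all nearby admissible unit rows and, by homogeneity, on an open set of unnormalized rows (of the common row, if the candidates are kept equal). Being a polynomial in their real and imaginary parts, it would vanish identically. But it equals $\mathbf c_1$ when every row is $\mathbf e_1^T$.

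Take any $j$ with $p=p_j>0$, so that $0<p<1$, and put $\mathbf a=\pi_j\mathbf c_j$. For real $\varepsilon$ with $|\varepsilon|<1$, multiply the $j$th entry of every row by $(1+\varepsilon)^{1/q}$. Equal rows remain equal, and $\mathbf v$ becomes $\mathbf v+\varepsilon\mathbf a$. Let $D(\varepsilon)$ be the product of the norms of the new rows. The arithmetic–geometric mean inequality for their squared norms, followed by the convexity of $x^{q/2}$, gives

$$D(\varepsilon)\le\Big(1-p+p(1+\varepsilon)^{2/q}\Big)^{q/2}\le1+p\varepsilon.\tag{12}$$

Normalizing the new rows divides $\mathbf v+\varepsilon\mathbf a$ by $D(\varepsilon)$. Local maximality therefore gives $\|\mathbf v+\varepsilon\mathbf a\|\le D(\varepsilon)\|\mathbf v\|$ for small $|\varepsilon|$, and so

$$2\|\mathbf v\|\le\|\mathbf v+\varepsilon\mathbf a\|+\|\mathbf v-\varepsilon\mathbf a\|\le\big(D(\varepsilon)+D(-\varepsilon)\big)\|\mathbf v\|\le2\|\mathbf v\|.\tag{13}$$

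If $q\ge3$ and $\varepsilon\ne0$, the second inequality in (12) is strict, and hence so is the last one in (13). This contradiction proves (a).

If $q=2$, equality throughout (13) shows that, for all small $|\varepsilon|$,

$$D(\varepsilon)=1+p\varepsilon,\qquad \|\mathbf v+\varepsilon\mathbf a\|^2=(1+p\varepsilon)^2\|\mathbf v\|^2.\tag{14}$$

Here $D(\varepsilon)^2=(1+\varepsilon|G_j^{[1]}|^2)(1+\varepsilon|G_j^{[2]}|^2)$, so comparing coefficients of $\varepsilon^2$ gives $|\pi_j|=p$. The second identity in (14) is polynomial in $\varepsilon$. It therefore holds at $\varepsilon=-1/p$ as well, where it says that $\mathbf a=p\mathbf v$. Thus

$$\mathbf c_j=(p/\pi_j)\,\mathbf v,\qquad |p/\pi_j|=1.$$

This applies to every source with a positive share. There are at least two of them and they have the same $\lambda_j$, so by (3) none is a desired source. Finally, (14) shows that the contrast is constant along the normalized perturbation, while the $j$th share, $p(1+\varepsilon)/(1+p\varepsilon)$, varies. ∎

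## C. PROOF OF THEOREM 3

Let $p_{ij}$ be the share of $s_j$ in the $i$th rows, and put $d_j=\sum_ip_{ij}$, so that $\sum_jd_j=P$. Each $\mathbf G^{[m]}$ can be completed to a unitary matrix, so its columns have norm at most one. Hence $0\le d_j\le1$. By (7) and the convexity of the square,

$$\begin{aligned}
\sum_i\psi_\Omega(\bar y_i)&\le\sum_i\Big(\sum_jp_{ij}\lambda_j\Big)^2\le\sum_jd_j\lambda_j^2\\
&=P\lambda_P^2+\sum_jd_j(\lambda_j^2-\lambda_P^2)\le\sum_{j=1}^P\lambda_j^2.
\end{aligned}\tag{15}$$

The last step, familiar from Ky Fan's maximum principle [9], replaces $d_j$ by one for $j\le P$ and by zero for $j>P$.

Suppose that equality holds. By (3), the last step forces $d_j=0$ for $j>P$. The numbers $\lambda_1,\dots,\lambda_P$ are distinct, so strict convexity in the second step forces, for each $i$, that $p_{i\sigma(i)}=1$ for some $\sigma(i)\le P$. Since $d_j\le1$, the map $\sigma$ is injective and hence a permutation. Conversely, such candidates give equality by (10). ∎
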